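\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\brho}{\boldsymbol{\rho}}

\begin{document}
\title{Restricted Isometry of Multistatic Interferometric Measurements via the Mean Received Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the bound of Yonel, Son and Yazici on the
rank-one restricted isometry constant (RIC) of multistatic interferometric
imaging. A short identity reduces the problem to estimating the mean power
at the receivers. It shows that the bound is false as stated: for a single
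row of pixels, the RIC can stay at least $3$ while the claimed bound tends
to $0$. We therefore prove corrected statements. One classical exponential
sum estimate gives a bound for any number of receivers, and recovers the
original inequality when this number is not too large. For dense arrays, we
show that the correct leading term is obtained, up to a constant and an
elevation factor, by exchanging the wavelength and the scene size in the
original formula. This term is sharp up to a constant for the full aperture.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Objective}

In this paper, we examine how closely cross-correlated radar measurements
preserve the norm of a lifted scene. Generalized Wirtinger Flow (GWF)
recovers a scene exactly if the lifted forward map has RIC $\delta<0.214$
over rank-one, positive semi-definite matrices~\cite{GWF}. The main theorem
of Yonel, Son and Yazici~\cite[Theorem~1]{YSY} asserts that
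\begin{equation}\label{eq:claim}
 \delta\le T+\mathcal O\!\left(\frac{K}{(N/A)^2}\lambda_c^{-3/2}\right),
 \qquad
 T=\frac{2\pi}{A}\,
 \frac{2\lambda_c\sqrt{L\Delta_{res}}}{\Delta^2(\cos\phi)^{3/2}}.
\end{equation}
Here $N$ receivers cover an aperture $A$ at elevation $\phi$. The scene has
side $L$ and $K$ pixels of spacing $\Delta$, the wavelength is $\lambda_c$,
and the range resolution is $\Delta_{res}$.

Our objective was a simpler proof of~\eqref{eq:claim}. \emph{We do not prove
it at full strength, because it is false.} The counterexample uses only that
the implied constant in~\eqref{eq:claim} is independent of $N$, which is also
how the bound is applied in~\cite[Corollary~1]{YSY}.

We obtain two results in its place. First, \eqref{eq:claim} does hold for
$N\le A(2\pi L\cos\phi/\lambda_c)^{11/12}$, with an implied constant
depending only on the scene and the aperture. Second, for dense arrays in the
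super-resolution regime, $T$ should be replaced by a multiple of
\[
 \frac{2\pi}{A}\,\frac{L\sqrt{\lambda_c\Delta_{res}}}{\Delta^2\cos\phi},
\]
plus a term of higher order in $\lambda_c$.

\subsection{Related Work and Advantages of the Approach}

\subsubsection{Lifted Forward Models}
The only earlier argument for~\eqref{eq:claim} that we know is that
of~\cite{YSY}. It expands the data norm over quadruples of pixels,
approximates the resulting kernel by sinc functions, takes its
two-dimensional Fourier transform, and estimates a quadrature error. We sum
over receiver pairs \emph{before} expanding in pixels. This removes the
lifting and leaves a single one-dimensional sum for each pixel offset.
Our references are to the arXiv text of~\cite{YSY}. We have not compared it
with the journal article~\cite{YSYj}.

\subsubsection{Coherence and Exponential Sums}
The closest work in method is that of Fannjiang~\cite[Theorem~1]{Fan}. For
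scatterers on a lattice and random look directions, his coherence bound
already contains the rate $\sqrt{\lambda_c/\Delta}$, and he attributes it to
look directions parallel to pixel offsets. For equispaced receivers we use
van der Corput's estimates~\cite{Tit}. The gain from bandwidth uses the large
sieve of Montgomery and Vaughan~\cite{MV}; see~\cite{AB} for the relation of
the large sieve to conditioning. Our sharpness proof aligns phases by
Dirichlet's approximation theorem, as Hardy did in the divisor
problem~\cite{Har}. None of these tools is new, and we use no lemma
of~\cite{YSY}.

\subsection{Organization of the Paper}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:main} states
the results. Section~\ref{sec:num} tests~\eqref{eq:claim} on radar parameters
taken from~\cite{YSY}. Section~\ref{sec:conc} records what remains open.
The proofs are in the Appendix.

\section{Signal Model}\label{sec:model}
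\subsection{Received Data Model}

We work with the discrete far-field model of~\cite{YSY}.

\begin{assumption}\label{as:geom}
The scene is an $n\times n$ grid, with $n\ge2$, $K=n^2$ and $L=n\Delta$.
There are $N\ge2$ receivers at azimuths $\theta_i=Ai/N$, $0\le i<N$, where
$0<A\le2\pi$. The transmitter is at azimuth $0$. All antennas have elevation
$\phi\in[0,\pi/2)$.
\end{assumption}

The frequencies are $\omega_m=\omega_c-B/2+(m-1)B/M$, $1\le m\le M$. Their
mean is $\omega_c'=\omega_c-B/(2M)$. With wave speed $c_0$, put
$\lambda_c=2\pi c_0/\omega_c'$ and $\Delta_{res}=\pi c_0/B$. We use the
dimensionless quantities
\begin{equation}\label{eq:param}
 t=\frac{2\pi\Delta\cos\phi}{\lambda_c},\qquad
 w=\frac{\pi\Delta\cos\phi}{\Delta_{res}},\qquad
 X=nt=\frac{2\pi L\cos\phi}{\lambda_c},
\end{equation}
and
\[
 t_m=\frac{\omega_m\Delta\cos\phi}{c_0}=t+\sigma_m,\qquad
 \sigma_m=\Big(m-\frac{M+1}{2}\Big)\frac wM .
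\]
As in~\cite[Appendix~D]{YSY}, the common amplitude is normalized to one. Up
to a unimodular factor and the sign convention for phases, receiver $i$
records
\begin{equation}\label{eq:f}
 f_i^m=\sum_{k\in\{0,\dots,n-1\}^2}\rho_k\,
 \ee^{\ii t_m\,k\cdot(1+\cos\theta_i,\ \sin\theta_i)} .
\end{equation}

\begin{assumption}\label{as:band}
$X\ge1$ and $B\le\omega_c'$. In particular, $t/2\le t_m\le3t/2$.
\end{assumption}
\noindent The argument in~\cite{YSY} uses the stronger band condition
$B\ll\omega_c$.

\subsection{Correlated Measurements}

Let $\av{\cdot}$ denote the average over $m$. The lifted map $\mathcal F$
sends $\brho\brho^H$ to the correlations $f_i^m\overline{f_j^m}$, $i<j$,
divided by the square root of their number. Thus
\[
 E(\brho):=\|\mathcal F(\brho\brho^H)\|_2^2
 =\binom N2^{-1}\sum_{i<j}\av{|f_i^m|^2|f_j^m|^2}.
\]

\begin{definition}
The RIC is
$\delta=\max\{|E(\brho)-1|:\brho\in\mathbb C^K,\ \|\brho\|_2=1\}$.
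\end{definition}

This is the normalization used in the proofs of~\cite{YSY}. Definition~1
there prints a second factor $1/M$. With that factor a single pixel would
give $\delta\ge1-1/M$, so we regard it as a misprint. All our lower bounds
use real scenes, so they also apply if $\brho$ is restricted to
$\mathbb R^K$.

\section{Restricted Isometry in Multistatic Imaging}\label{sec:main}

\textbf{Assumptions~\ref{as:geom}} and~\textbf{\ref{as:band}} are in force
throughout. In our own estimates, $C$, $c$ and the constants in $\lesssim$
and $\mathcal O$ are positive and absolute. Let
$H=\{h\in\mathbb Z^2:0<\|h\|_\infty<n\}$ be the set of pixel offsets. For
$h\in H$ with length $|h|$ and polar angle $\psi_h$, define
\[
 r(h)=\sum_k\rho_{k+h}\overline{\rho_k},\qquad
 S_m(h)=\frac1N\sum_{i=0}^{N-1}\ee^{\ii t_m|h|\cos(\theta_i-\psi_h)},
\]
where $\rho$ vanishes off the grid. Both our upper and our lower bounds come
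from the following lemma.

\begin{lemma}[Reduction to the Mean Power]\label{lem:power}
Let $\|\brho\|_2=1$, and write $P_m=\frac1N\sum_i|f_i^m|^2=1+\epsilon_m$.
Then
\begin{gather}
 \av{P_m^2}-\frac KN\av{P_m}\le E(\brho)\le\av{P_m^2},\label{eq:sandwich}\\
 |E(\brho)-1|\le2|\av{\epsilon_m}|+\av{\epsilon_m^2}+\frac KN,\label{eq:reduce}\\
 \epsilon_m=\sum_{h\in H}r(h)\,\ee^{\ii t_mh_1}S_m(h),
 \qquad |r(h)|\le1.\label{eq:eps}
\end{gather}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lem}.\end{proof}

\subsection{Asymptotic Result}

Let $\delta_\infty=\liminf_{N\to\infty}\delta$, with all other parameters
fixed. Then~\eqref{eq:claim} implies $\delta_\infty\le T$. For a fixed unit
scene, $P_m$ is a Riemann sum, with a limit
$P_m^\infty=1+\epsilon_m^\infty$. By~\eqref{eq:sandwich},
\begin{equation}\label{eq:lower}
 \delta_\infty\ge\av{(P_m^\infty)^2}-1
 \ge(1+\av{\epsilon_m^\infty})^2-1 .
\end{equation}

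\begin{proposition}[Counterexample]\label{prop:false}
Let $A=2\pi$, $w=\pi$ and $n=100t$, where $t\ge4$ is an integer. Then, for
every $M$,
\[
 \delta_\infty\ge3,\qquad\text{whereas}\qquad T=40\pi/\sqrt t .
\]
Hence~\eqref{eq:claim} is false for large $t$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:false}.\end{proof}

These parameters meet the hypotheses of~\cite{YSY}. Its frequency sampling
assumption holds once $M$ is large, and $B/\omega_c'=\pi/t$ is small.

\begin{remark}
The proof in~\cite[Appendix~D]{YSY} invokes Jensen's inequality for
$(\int|\hat\rho|^4)^{1/2}\le\int|\hat\rho|^2$. For a probability measure,
Jensen's inequality gives the reverse. Also, if the sum
in~\cite[Lemma~1]{YSY} is read as requiring both $k\ne k'$ and $l\ne l'$,
it omits the terms that make up $2\av{\epsilon_m}$. Adopting that reading
does not rescue~\eqref{eq:claim}, as Appendix~\ref{app:false} shows.
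\end{remark}

The failure is not confined to large scenes. Define
\begin{equation}\label{eq:eta}
 \Delta_*=\min\{L\cos\phi,\ \max\{\Delta_{res},\Delta\cos\phi\}\},\qquad
 \eta=\frac{2\pi}{A}\,\frac{L\sqrt{\lambda_c\Delta_*}}{\Delta^2\cos\phi}.
\end{equation}
In the super-resolution regime $\Delta\cos\phi\le\Delta_{res}\le L\cos\phi$,
we have $\Delta_*=\Delta_{res}$.

\begin{proposition}[Lower Bound for a Fixed Grid]\label{prop:sharp}
Let $A=2\pi$, and fix $n,\Delta,\phi,B,M$ with
$\Delta_{res}\ge\Delta\cos\phi$. Then
$\limsup_{\lambda_c\to0}\delta_\infty/\eta\ge c$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

Since $T/\eta\to0$ as $\lambda_c\to0$, \eqref{eq:claim} fails on every such
grid, including the $2\times2$ grid.

\subsection{Non-asymptotic Result}

\begin{theorem}[Corrected RIC Bounds]\label{thm:main}
\mbox{}
\begin{enumerate}
\item[(a)] For all $N\ge2$ and $M\ge1$,
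\begin{equation}\label{eq:a}
 \min\{\delta,1\}\le CK\left(\frac1{AX^{1/3}}+\frac{X^{1/2}}N\right).
\end{equation}
\item[(b)] If $N\ge AX$ and $M\ge3L\cos\phi/\Delta_{res}$, then
\begin{equation}\label{eq:b}
 \min\{\delta,1\}\le C\,(\eta+\eta^2\log K).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:a} and~\ref{app:b}.\end{proof}

\begin{remark}
The truncation at $1$ loses nothing for recovery, which requires $\delta<1$.
The condition on $M$ is weaker than the choice $M\ge5.8L/\Delta_{res}$
suggested in~\cite{YSY}. By \textbf{Proposition~\ref{prop:sharp}}, the
leading term of~\eqref{eq:b} is optimal up to a constant when $A=2\pi$ and
$\Delta_{res}\ge\Delta\cos\phi$.
\end{remark}

Part~(a) alone recovers the original inequality in a range of $N$.

\begin{corollary}[A Valid Range for the Original Bound]\label{cor:orig}
If $N\le AX^{11/12}$, then
\[
 \min\{\delta,1\}\le\frac{CL^{3/2}}A\cdot\frac{K}{(N/A)^2}\lambda_c^{-3/2}.
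\]
In this range, \eqref{eq:claim} holds with an implied constant depending only
on $L$, $A$ and $K$.
\end{corollary}
\begin{proof}
Put $y=N/A\le X^{11/12}\le X$. Both $X^{-1/3}$ and $X^{1/2}/y$ are at most
$X^{3/2}/y^2$. Substitute this in~\eqref{eq:a}. For the last assertion,
$0\le E\le K^2$ gives $\delta\le K^2\min\{\delta,1\}$.
\end{proof}

\begin{corollary}[Resolution Bound]
Under the hypotheses of \textbf{Theorem~\ref{thm:main}}(b), the GWF condition
$\delta<0.214$ holds if
\[
 \Delta^2\ge C\,\frac{2\pi}A\,
 \frac{L\sqrt{\lambda_c\Delta_*\log K}}{\cos\phi}
\]
for a sufficiently large absolute constant $C$.
\end{corollary}
\begin{proof}
The condition says $\eta\sqrt{\log K}\le1/C$. Since $\log K>1$, both terms
of~\eqref{eq:b} are then small.
\end{proof}

Thus any fixed grid, even one with $\Delta<\Delta_{res}$, satisfies the GWF
condition at a high enough frequency and with enough receivers.

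\section{Numerical Example}\label{sec:num}

The discrepancy can be checked by hand at the active radar parameters
of~\cite[Section~IV]{YSY}. These are a $10$~GHz center frequency, a $50$~MHz
band, $\Delta=2.4$~m, $n=25$, $M=64$ and $\tan\phi=0.025$. With $A=2\pi$ and
$c_0=3\times10^8$~m/s, we have $T<0.141$, $500\le t_m\le504$ and
$2.51\le w\le2.52$.

Take the unit scene that is constant on one row parallel to the $x_1$-axis.
As $N\to\infty$, $S_m(h)$ tends to the Bessel function $J_0(t_m|h|)$, which
satisfies~\cite[\S7.32]{Wat}
\begin{equation}\label{eq:bessel}
 \big|J_0(x)-\sqrt{2/(\pi x)}\cos(x-\pi/4)\big|\le x^{-3/2},\qquad x\ge1.
\end{equation}
Put $a_k=(1-k/25)k^{-1/2}$. Then~\eqref{eq:eps} gives
\[
 \epsilon_m^\infty=2\sum_{k=1}^{24}\Big(1-\frac k{25}\Big)\cos(kt_m)J_0(kt_m)
 \ge\frac1{\sqrt{502\pi}}\sum_{k=1}^{24}a_k
 \Big(0.98+\sqrt2\cos\big(2kt_m-\tfrac\pi4\big)\Big).
\]
The average of $\sqrt2\cos(2kt_m-\pi/4)$ has modulus at most
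$\sqrt2\,|\sin kw|/(64\sin(kw/64))$. This is below $0.34$ for $k=1$ and below
$0.66/k$ for $2\le k\le24$. Since $a_1=0.96$, $\sum a_k>5.21$ and
$\sum_{k\ge2}a_k/k<0.92$, we get $\av{\epsilon_m^\infty}>0.104$.
By~\eqref{eq:lower}, $\delta_\infty>0.218$, which exceeds both $T$ and the
threshold $0.214$. The threshold is only a sufficient condition, so this
does not contradict the reconstructions reported in~\cite{YSY}.

\section{Conclusion}\label{sec:conc}

In this paper, we reduced the rank-one RIC of multistatic interferometry to
the mean received power. The reduction disproves~\eqref{eq:claim} in general,
proves it for $N\le AX^{11/12}$, and leads to a sharp replacement for its
leading term when $N\ge AX$.

We have not made the absolute constants explicit, and for
$AX^{11/12}<N<AX$ we offer only~\eqref{eq:a}. Our bounds do not yield the
sample complexity $\mathcal O(K^{5/4})$ stated in~\cite[Corollary~2]{YSY}.
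Nor do they explain the observed success of GWF with a few dozen receivers.

\appendices
\section{Proof of Lemma~\ref{lem:power}}\label{app:lem}

Fix $m$ and put $u_i=|f_i^m|^2$. By Cauchy--Schwarz, $u_i\le K$ and
$|r(h)|\le1$. We have
\[
 0\le\sum_{i\ne j}u_iu_j=N^2P_m^2-\sum_iu_i^2,\qquad
 NP_m^2\le\sum_iu_i^2\le KNP_m .
\]
Dividing by $N(N-1)$ and averaging over $m$ gives the upper bound
in~\eqref{eq:sandwich}. Dividing by the larger number $N^2$ gives the lower
bound.

The upper bound reads $E-1\le2\av{\epsilon_m}+\av{\epsilon_m^2}$. Put
$q=K/N$. If $q\le1$, the lower bound gives $E-1\ge(2-q)\av{\epsilon_m}-q$. If
$q>1$, then $E-1\ge-q$ trivially. This proves~\eqref{eq:reduce}. Finally,
expand $|f_i^m|^2$ using~\eqref{eq:f}, group the terms by offset, and average
over $i$. The zero offset contributes $1$, and the others
give~\eqref{eq:eps}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

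By~\eqref{eq:param}, $T=8\pi^{5/2}(At)^{-1}\sqrt{n/w}=40\pi/\sqrt t$.

Let $\rho_{(k,0)}=n^{-1/2}$ for $0\le k<n$, and let all other pixels vanish.
Suppose that $|\theta_i-\pi|\le(nt)^{-1/2}$. Then
$1+\cos\theta_i\le1/(2nt)$, so all phases $kt_m(1+\cos\theta_i)$
in~\eqref{eq:f} lie in $[0,1]$. Hence $|f_i^m|^2\ge n\cos^2(1/2)\ge3n/4$. The
proportion of such receivers tends to $1/(\pi\sqrt{nt})$. Therefore
\[
 P_m^\infty\ge\frac3{4\pi}\sqrt{\frac nt}=\frac{30}{4\pi}>2
\]
for every $m$, and~\eqref{eq:lower} gives $\delta_\infty\ge3$.
\hfill$\square$

For a real scene, the sum over both $k\ne k'$ and $l\ne l'$
in~\cite[Lemma~1]{YSY} is the average of $(|f_i|^2-1)(|f_j|^2-1)$ over the
continuous band $[t-w/2,t+w/2]$. The estimate $P^\infty>2$ holds throughout
this band. The average of that sum over receiver pairs thus tends to the band
average of $(P^\infty-1)^2$. This is at least $1$, so it also exceeds $T$ for
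large $t$.

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Here and in Appendix~\ref{app:b}, write
\begin{equation}\label{eq:s}
 \nu(h)=|h|+h_1,\qquad
 s=\frac{\Delta_*}{\Delta\cos\phi}=\min\{n,\max\{\pi/w,1\}\},
 \qquad\text{so that}\quad
 \eta=\frac{2\pi}A\,n\sqrt{\frac{2\pi s}t}.
\end{equation}
Take $\rho_k=1/n$ for all $k$, so that $r(h)=(1-|h_1|/n)(1-|h_2|/n)\ge0$. Let
$G(\nu)=\av{\cos(\sigma_m\nu)}$. In~\eqref{eq:eps}, let $N\to\infty$,
apply~\eqref{eq:bessel}, and pair $h$ with $-h$. The $\sigma_m$ are symmetric
about zero, so as $t\to\infty$,
\[
 \sqrt{\pi t/2}\,\av{\epsilon_m^\infty}=F(t)+o(1),\qquad
 F(x)=\sum_{h\in H}\frac{r(h)}{\sqrt{|h|}}\,G(\nu(h))
 \cos\big(x\nu(h)-\tfrac\pi4\big).
\]
The same symmetry gives a sum of nonnegative terms,
\[
 \av{F(\sigma_m)}=\frac1{\sqrt2}\sum_{h\in H}
 \frac{r(h)}{\sqrt{|h|}}\,G(\nu(h))^2 .
\]
Keep only the offsets $h=(-k,l)$ with $1\le k\le n/2$ and
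$|l|\le\sqrt{ks}/2$. There are $\gtrsim n^{3/2}\sqrt s$ of them. Each has
$r(h)\ge1/4$, $|h|\le n$ and $\nu(h)\le l^2/(2k)\le s/8$. The hypothesis
gives $ws\le\pi$, so $|\sigma_m\nu(h)|\le\pi/16$ and $G(\nu(h))\ge1/2$.
Hence $F(\sigma_{m_0})\gtrsim n\sqrt s$ for some $m_0$.

By Dirichlet's simultaneous approximation theorem, there are $x_j\to\infty$
such that $x_j\nu(h)\to0$ modulo $2\pi$ for all $h\in H$. Along
$t=x_j+\sigma_{m_0}$ we have $F(t)\to F(\sigma_{m_0})$. For large $j$,
\eqref{eq:lower} therefore gives
$\delta_\infty\ge2\av{\epsilon_m^\infty}\gtrsim n\sqrt{s/t}\gtrsim\eta$.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:a}

We use van der Corput's second derivative test~\cite[Theorem~5.9]{Tit}: if
$g$ is real and smooth, and $0<\mu\le|g''|\le2\mu$ on an interval $I$, then
\[
 \Big|\sum_{j\in I\cap\mathbb Z}\ee^{\ii g(j)}\Big|
 \lesssim|I|\mu^{1/2}+\mu^{-1/2}+1 .
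\]
Put $\tau=t_m|h|$ and $g(x)=\tau\cos(Ax/N-\psi_h)$ on $[0,N)$. We claim that
\begin{equation}\label{eq:S}
 |S_m(h)|\lesssim A^{-1}\tau^{-1/3}+\tau^{1/2}/N .
\end{equation}
This is trivial if $\tau<1$. Otherwise, consider each
$y\in\{1,\frac12,\frac14,\dots\}$ with $y\ge\tau^{-1/3}$. The set where
$y/2<|\cos(Ax/N-\psi_h)|\le y$ consists of $\mathcal O(1)$ intervals of
length $\mathcal O(yN/A)$. By the test with $\mu=\tau yA^2/(2N^2)$, it
contributes
\[
 \mathcal O\big(y^{3/2}\tau^{1/2}+(N/A)(\tau y)^{-1/2}\big)
\]
to $NS_m(h)$, where the term $1$ is absorbed by $y^{3/2}\tau^{1/2}\ge1$. Only
$\mathcal O(1+(N/A)\tau^{-1/3})$ indices remain. Summing the two geometric
series in $y$ proves~\eqref{eq:S}.

There are $8k$ offsets with $\|h\|_\infty=k$. Summing~\eqref{eq:S}
in~\eqref{eq:eps} thus gives
\[
 |\epsilon_m|\lesssim\xi:=K\big(A^{-1}X^{-1/3}+X^{1/2}/N\big).
\]
Since $K/N\le\xi$, \eqref{eq:reduce} gives $\delta\lesssim\xi+\xi^2$, and
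hence $\min\{\delta,1\}\lesssim\xi$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:b}

We use four classical facts. In the first two, $g$ is real and smooth, and
$g'$ is monotone on the interval $I$.
\begin{enumerate}
\item[(F1)] If $|g'|\ge\mu>0$, then $|\int_I\ee^{\ii g}|\le4/\mu$
\cite[Lemma~4.2]{Tit}.
\item[(F2)] If $|g'|\le\pi$, then
$\sum_{j\in I\cap\mathbb Z}\ee^{\ii g(j)}=\int_I\ee^{\ii g}+\mathcal O(1)$
\cite[Lemma~4.8]{Tit}.
\item[(F3)] For $\tau\ge1$,
$\int_{-\pi/2}^{\pi/2}\ee^{\ii\tau\cos\alpha}d\alpha
=\sqrt{2\pi/\tau}\,\ee^{\ii(\tau-\pi/4)}+\mathcal O(1/\tau)$.
This is stationary phase; see also~\cite[\S\S7.21, 10.42]{Wat}.
\item[(F4)] If each $x_p$ is at distance at least $\gamma_p>0$ modulo $1$
from all other $x_{p'}$, then
\[
 \sum_{m=1}^M\Big|\sum_pb_p\ee^{2\pi\ii mx_p}\Big|^2
 \le\sum_p\Big(M+\frac3{2\gamma_p}\Big)|b_p|^2 .
\]
This is the dual form of the weighted large sieve~\cite[Theorem~1]{MV}.
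\end{enumerate}
We may assume $\eta\le1$. Then $t\ge n^2$ by~\eqref{eq:s}, and
$\tau=t_m|h|$ satisfies $1\le t/2\le\tau\le\pi X$.

\emph{Step 1: the sum over receivers.}
For $g$ as in Appendix~\ref{app:a}, the hypothesis $N\ge AX$ gives
$|g'|\le\pi$. Applying (F2) on at most three intervals, we get
\[
 AS_m(h)=\int_{-\psi_h}^{A-\psi_h}\ee^{\ii\tau\cos\alpha}d\alpha
 +\mathcal O(1/t).
\]
Move each endpoint $\alpha_0\in(p\pi,(p+1)\pi]$ to $p\pi+\pi/2$. By (F1),
this changes the integral by $\mathcal O(1/(\tau|\sin\alpha_0|))$. The change
is also $\mathcal O(\tau^{-1/2})$, as we see by discarding a piece of length
at most $\tau^{-1/2}$ next to $\alpha_0$ before applying (F1). Now
$|h||\sin\alpha_0|$ is the distance from $h$ to the line through the origin
at angle $0$ or $A$. Only $\mathcal O(n)$ offsets lie within distance $1$ of
these lines. The errors, summed over $h$, are therefore
$\mathcal O(n/\sqrt t+n^2/t)=\mathcal O(n/\sqrt t)$.

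The new range of integration consists of the intervals
$[p\pi-\pi/2,p\pi+\pi/2]$ with $\psi_h+p\pi\in[0,A)$. Let $\chi(h)$ be $1$ if
$\psi_h\in[0,A)$ modulo $2\pi$, and $0$ otherwise. By (F3), the new integral
is
\[
 \sqrt{2\pi/\tau}\,\big(\chi(h)\ee^{\ii(\tau-\pi/4)}
 +\chi(-h)\ee^{-\ii(\tau-\pi/4)}\big)+\mathcal O(1/t).
\]
Substituting in~\eqref{eq:eps} and using $r(-h)=\overline{r(h)}$, we obtain
\begin{equation}\label{eq:Z}
 \epsilon_m=\frac{\sqrt{8\pi}}{A\sqrt t}
 \big(\operatorname{Re}Z_m+\mathcal O(n)\big),\qquad
 Z_m=\sqrt{\frac t{t_m}}\sum_{h\in H}b_h\ee^{\ii t_m\nu(h)} .
\end{equation}
Here $b_h=\ee^{-\ii\pi/4}\chi(h)r(h)|h|^{-1/2}$ is independent of $m$, and
$|b_h|\le|h|^{-1/2}$.

Since $K/N\le n/(At)\le\eta$, by~\eqref{eq:reduce}, \eqref{eq:s}
and~\eqref{eq:Z} it remains to prove
\begin{equation}\label{eq:goal}
 |\av{Z_m}|\lesssim n\sqrt s,\qquad
 \av{|Z_m|^2}^{1/2}\lesssim n\sqrt{s\log K}.
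\end{equation}
If $s=n$, both follow from $\sum_h|h|^{-1/2}\lesssim n^{3/2}$. So suppose
$s<n$, in which case $1/w\le s$. Since $0\le\nu(h)\le3n$ and $M\ge3nw/\pi$,
we also have
\begin{equation}\label{eq:nowrap}
 0\le w\nu(h)/M\le\pi .
\end{equation}

\emph{Step 2: the mean.}
By~\eqref{eq:nowrap}, the partial sums of the geometric sequence
$\ee^{\ii t_m\nu(h)}$ have modulus at most $M\min\{1,\pi/(w\nu(h))\}$, where
$1/0=\infty$. The weights $\sqrt{t/t_m}$ are monotone and bounded, and
$\nu(h)\ge h_2^2/(2|h|)$. By partial summation, an offset with
$\|h\|_\infty=k$ therefore contributes
\[
 \mathcal O\big(k^{-1/2}\min\{1,sk/h_2^2\}\big)
\]
to $\av{Z_m}$. On the sides $|h_1|=k$ of this square, the minima sum to
$\mathcal O(\sqrt{sk})$. On the sides $|h_2|=k$, each of the $\mathcal O(k)$
minima is at most $\sqrt{s/k}$. Each $k<n$ thus contributes
$\mathcal O(\sqrt s)$, which proves the first bound in~\eqref{eq:goal}.

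\emph{Step 3: the mean square.}
The offsets with $h_2=0$ contribute $\mathcal O(\sqrt n)$ to $Z_m$. Split the
others into $\mathcal O(n)$ half-columns $\Gamma$, according to $h_1$ and the
sign of $h_2$. On a half-column, $\nu$ is increasing and convex in $|h_2|$.
So $\nu(h)$ differs from every other value on $\Gamma$ by at least
\[
 |h|-\sqrt{h_1^2+(|h_2|-1)^2}\ge\frac{2|h_2|-1}{2|h|}\ge\frac{|h_2|}{2|h|}.
\]
By~\eqref{eq:nowrap}, the points $w\nu(h)/(2\pi M)$ lie in $[0,1/2]$, so
their distances modulo $1$ are their ordinary distances. Hence (F4) gives
\[
 \Big\langle\Big|\sum_{h\in\Gamma}b_h\ee^{\ii t_m\nu(h)}\Big|^2\Big\rangle
 \le\sum_{h\in\Gamma}\frac1{|h|}\Big(1+\frac{6\pi|h|}{w|h_2|}\Big)
 \lesssim s\log K .
\]
The triangle inequality over the half-columns, together with $t/t_m\le2$,
proves the second bound in~\eqref{eq:goal}.\hfill$\square$

\end{document}
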